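# A SHORT PROOF OF NEIGHBORHOOD RECOVERY WITH DIFFERING PAIRWISE SAMPLE SIZES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gaussian graphical models must often be learned from data in which some pairs of variables are observed together far more often than others. A theorem of Zheng and Allen states that a projected neighborhood lasso finds the neighbors of a node once every pair containing one of those neighbors is well sampled. We give a short proof that constructs no dual witness, inverts no random matrix, and removes one term from the sample size condition. The printed statement also needs a correction. We prove it unchanged when every pair has at least $\log p$ observations, and show that it is false when pairs may have $o(\log p)$. For arbitrary positive sample sizes, the same proof gives the full claimed guarantee if covariance entries with fewer than $\log p$ observations are set to zero before projecting.

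***Index Terms*—** Graphical Model, Neighborhood Recovery, Lasso, Missing Data, Schur Complement

## 1. INTRODUCTION

Neighborhood selection [1] learns a Gaussian graphical model by regressing each variable on the others with the lasso. In genomics, neuroscience and sensor networks, the covariances needed for these regressions may have to be estimated pair by pair, from very unequal numbers of observations. Zheng and Allen [2] treat this setting with a weighted version of the positive semi-definite projection of Datta and Zou [3]. Their main result, [2, Theorem 1], asserts exact recovery of a neighborhood under a sample size condition only on pairs that contain a neighbor. A later paper [4] gives a variant with different tuning parameters and a further condition on sample size ratios.

Two questions remain. (i) How much machinery does this result need? The argument indicated in [2] is the primal-dual witness method [5], which solves a problem restricted to the true support, certifies that solution, and then excludes other solutions. Related analyses of the lasso with a corrected covariance [3, 6] first show that the estimated matrix is invertible on the support and inherits the incoherence condition. (ii) Can the other pairs really be observed only once, as [2] allows? Products of Gaussians have exponential tails, and the projection couples all entries, so one large product might spoil a well-sampled entry.

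We answer the first question by never transferring any assumption to the estimated matrix. Convexity alone bounds the $\ell_1$ norm of every lasso solution. The whole covariance error then acts as a small additive noise, and all the linear algebra is done with the true covariance. The answer to the second question is negative for the estimator of [2], and positive after a one-line change.

The ingredients are classical. The $\ell_1$ bound comes from the basic inequality for the lasso [7, Chapter 6]. Bounding a matrix error through the $\ell_1$ norm of the coefficients is the idea behind the matrix uncertainty selector [8]. The Schur complement step adapts the noiseless argument of van de Geer and Bühlmann [9, Lemmas 6.1 and 6.2]. Our simplification consists in using the first two to apply the third to the population matrix.

### 1.1. Contributions

- We prove neighborhood recovery in three short steps (Theorem 1). The only probabilistic result quoted in the proof is a chi-square tail bound. When all pairwise sample sizes are at least $\log p$, this gives [2, Theorem 1] with the same estimator and tuning parameters, under a weaker sample size condition.
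- The same proof covers all positive sample sizes. One may either zero the poorly sampled entries and keep the printed tuning parameters and rate, or keep the estimator and enlarge the logarithmic factor.
- We show that some such change is necessary, and that the enlarged factor has the right order (Proposition 2). This example is not used in the proof of Theorem 1.

## 2. PROBLEM SETTING

**Notations:** For a matrix $M$, $\|M\|_\infty$ is the largest absolute entry and $|||M|||_\infty$ is the largest absolute row sum. The $a$th coordinate vector is $e_a$.

Let $x^{(1)},x^{(2)},\ldots$ be independent draws from $\mathcal N(0,\Sigma^*)$ in $\mathbb R^p$, with $p\ge2$ and $\Sigma^*\succ0$. For $i\ne j$, coordinates $i$ and $j$ are observed jointly on a fixed index set $O_{ij}=O_{ji}$ of size $n_{ij}\ge1$. These sets may overlap arbitrarily. Put $O_{jj}=\bigcup_{i\neq j}O_{ij}$ and $n_{jj}=|O_{jj}|$, so that $n_{jj}\ge n_{ij}$. We write

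$$\sigma=\|\Sigma^*\|_\infty,\qquad n_{\min}=\min_{i,j}n_{ij},\qquad \|M\|_n=\max_{i,j}\sqrt{n_{ij}}\,|M_{ij}|.$$

Let $\Theta^*=(\Sigma^*)^{-1}$ and fix a node $a$. Its neighbors and non-neighbors are

$$S=\{j\ne a:\Theta^*_{ja}\ne0\},\qquad T=[p]\setminus(S\cup\{a\}).$$

The population regression vector $\theta^*=e_a-\Theta^*e_a/\Theta^*_{aa}$ has support $S$ and satisfies

$$[\Sigma^*(\theta^*-e_a)]_j=0\qquad(j\ne a).\tag{1}$$

### 2.1. Estimator

Start from the pairwise averages $\widehat\Sigma_{ij}=n_{ij}^{-1}\sum_{k\in O_{ij}}x_i^{(k)}x_j^{(k)}$. We treat two inputs $A$ to the projection at once, each with its own logarithmic factor $L$:

- *Original estimator* [2]: $A=\widehat\Sigma$ and $L=\max\{\log p,\ (\log p)^2/n_{\min}\}$.
- *Screened estimator:* $A_{ij}=\widehat\Sigma_{ij}\mathbf 1\{n_{ij}\ge\log p\}$ and $L=\log p$.

If $n_{\min}\ge\log p$, the two coincide. In both cases take any

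$$\widetilde\Sigma\in\arg\min_{\Sigma\succeq0}\|\Sigma-A\|_n.\tag{2}$$

We use the closed cone so that the minimum is attained. A minimizer over $\Sigma\succ0$, when one exists, also solves (2).

**Proposition 1** (Entry-wise error)**.** *For either estimator, with probability at least $1-1/p$, we have $\|A-\Sigma^*\|_n\le12\sigma\sqrt L$, and every solution of (2) satisfies $\|\widetilde\Sigma-\Sigma^*\|_n\le24\sigma\sqrt L$.*

*Proof.* By [10, Lemma 1], if $U\sim\chi^2_n$ and $t>0$, then $|U/n-1|\le2\sqrt{t/n}+2t/n$ with probability at least $1-2e^{-t}$. We use the standard polarization

$$x_ix_j=\Big(\frac{x_i+x_j}2\Big)^2-\Big(\frac{x_i-x_j}2\Big)^2,$$

in which the two Gaussians have variances summing to at most $\sigma$. Thus $\widehat\Sigma$ is built from $p^2$ chi-square variables: two for each pair and one for each diagonal entry. Take $t=4\log p$. Outside an event of probability $2p^{-2}\le1/p$,

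$$\sqrt{n_{ij}}\,|\widehat\Sigma_{ij}-\Sigma^*_{ij}|\le\sigma\Big(4\sqrt{\log p}+\frac{8\log p}{\sqrt{n_{ij}}}\Big)\quad\text{for all }i,j.$$

An entry retained in $A$ has $(\log p)^2/n_{ij}\le L$, so its weighted error is at most $12\sigma\sqrt L$. An entry set to zero has weighted error at most $\sigma\sqrt{n_{ij}}\le\sigma\sqrt L$. Finally, as in [3], $\Sigma^*$ is feasible in (2), so the triangle inequality gives $\|\widetilde\Sigma-\Sigma^*\|_n\le2\|A-\Sigma^*\|_n$. ∎

**Neighborhood Estimation:** Given weights $\lambda_j>0$, the set $S$ is estimated by the support of

$$\widehat\theta\in\arg\min_{\theta:\ \theta_a=0}\{Q(\theta)+P(\theta)\},\tag{3}$$

where

$$Q(\theta)=\tfrac12(\theta-e_a)^\top\widetilde\Sigma(\theta-e_a),\qquad P(\theta)=\sum_{j\neq a}\lambda_j|\theta_j|.$$

This is the objective of [2] up to an additive constant. A minimizer exists because $Q\ge0$ and $P$ is coercive on $\{\theta_a=0\}$.

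## 3. THEORETICAL GUARANTEES

Section 3.1 states the recovery theorem and compares it with [2]. Section 3.2 proves it, and Section 3.3 shows why the two estimators must be distinguished.

### 3.1. Main Result: Exact Neighborhood Recovery

**Assumption 1** (Mutual incoherence)**.** *The matrix $G=\Sigma^*_{TS}(\Sigma^*_{SS})^{-1}$ satisfies $|||G|||_\infty\le1-\gamma$ for some $\gamma\in(0,1]$.*

Suppose $S\neq\emptyset$; Remark 3 covers isolated nodes. Define

$$\kappa_1=\|\theta^*\|_1,\quad\kappa_2=|||(\Sigma^*_{SS})^{-1}|||_\infty,\quad\theta_{\min}=\min_{j\in S}|\theta^*_j|,\quad\lambda_0=\frac{\theta_{\min}}{(4+\gamma)\kappa_2}.$$

**Theorem 1.** *Use either estimator of Section 2.1, with its value of $L$. Let Assumption 1 hold, fix $C_1\ge96$, and set*

$$\lambda_j=\max\Big\{C_1\frac{\kappa_1+1}{\gamma}\,\sigma\max_{i\ne j}\sqrt{\frac{L}{n_{ij}}},\ \lambda_0\Big\}.\tag{4}$$

*Suppose that for all $i\in S$ and $j\ne i$,*

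$$n_{ij}\ge\frac{C_1^2\sigma^2\kappa_2^2}{\gamma^2}\cdot\frac{(4+\gamma)^2(\kappa_1+1)^2}{\theta_{\min}^2}\,L.\tag{5}$$

*Then, with probability at least $1-1/p$, every choice of minimizers in (2) and (3) satisfies $\operatorname{sign}(\widehat\theta)=\operatorname{sign}(\theta^*)$. In particular, $\widehat\theta$ has support $S$.*

**Remark 1.** The statement in [2] concerns the original estimator. It uses (4) with $\log p$ in place of $L$, and assumes for $i\in S$, $j\ne i$ that

$$n_{ij}\ge\frac{C_2\sigma^2\kappa_2^2}{\gamma^2}\Big[(\kappa_3^2+1)|S|^2+\frac{(4+\gamma)^2(\kappa_1+1)^2}{\theta_{\min}^2}\Big]\log p,\tag{6}$$

where $\kappa_3=|||\Sigma^*_{TS}|||_\infty$. It claims recovery with probability at least $1-p^{-c}$. If $L=\log p$ and $C_2=C_1^2$, then (6) implies (5). So Theorem 1 proves this claim, with $c=1$, for the original estimator when $n_{\min}\ge\log p$, and for the screened estimator whenever $n_{\min}\ge1$. More generally, for $0<\varepsilon\le1$, the claim holds for the original estimator when $n_{\min}\ge\varepsilon\log p$, with constants $C_1=96/\sqrt\varepsilon$ and $C_2=C_1^2$.

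**Remark 2.** Condition (5) does not involve $\kappa_3$. It still grows at least quadratically with the degree, since $\kappa_1\ge|S|\theta_{\min}$.

### 3.2. Proof of the Main Result

Work on the event of Proposition 1, and let $\widehat\theta$ be any solution of (3). By (4) and (5), $\lambda_j\ge\lambda_0$ for all $j$, with equality on $S$. By (4) and Proposition 1, every entry in row $j$ of $\widetilde\Sigma-\Sigma^*$ has absolute value at most $\gamma\lambda_j/(4(1+\kappa_1))$. Hence, using (1), for all $\theta$ and all $j\ne a$,

$$\big|\partial_jQ(\theta)-[\Sigma^*(\theta-\theta^*)]_j\big|=\big|[(\widetilde\Sigma-\Sigma^*)(\theta-e_a)]_j\big|\le\frac{\gamma\lambda_j}{4}\cdot\frac{1+\|\theta\|_1}{1+\kappa_1}.\tag{7}$$

**Step 1: The solution is bounded.** At $\theta^*$, (7) gives $|\partial_jQ(\theta^*)|\le\lambda_j/4$. By optimality of $\widehat\theta$ and convexity of $Q$,

$$P(\widehat\theta)-P(\theta^*)\le Q(\theta^*)-Q(\widehat\theta)\le\nabla Q(\theta^*)^\top(\theta^*-\widehat\theta)\le\tfrac14\big(P(\theta^*)+P(\widehat\theta)\big).$$

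Therefore $\lambda_0\|\widehat\theta\|_1\le P(\widehat\theta)\le2P(\theta^*)=2\lambda_0\kappa_1$.

**Step 2: No false neighbor is selected.** Put $u=\Sigma^*(\widehat\theta-\theta^*)$. For $j\neq a$, optimality gives $\partial_jQ(\widehat\theta)=-\lambda_jz_j$, where $|z_j|\le1$ and $z_j\widehat\theta_j=|\widehat\theta_j|$. Step 1 and (7) give $|u_j+\lambda_jz_j|\le\gamma\lambda_j/2$, and so

$$\|u_S\|_\infty\le(1+\tfrac\gamma2)\lambda_0,\qquad\widehat\theta_T^\top u_T\le-(1-\tfrac\gamma2)\lambda_0\|\widehat\theta_T\|_1.\tag{8}$$

Block multiplication gives $u_T-Gu_S=(\Sigma^*_{TT}-G\Sigma^*_{ST})\widehat\theta_T$. The matrix on the right is the conditional covariance of $x_T$ given $x_S$, so it is positive semi-definite. By (8) and Assumption 1,

$$0\le\widehat\theta_T^\top(u_T-Gu_S)\le\Big[-(1-\tfrac\gamma2)+(1-\gamma)(1+\tfrac\gamma2)\Big]\lambda_0\|\widehat\theta_T\|_1=-\frac{\gamma^2}{2}\lambda_0\|\widehat\theta_T\|_1.$$

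Thus $\widehat\theta_T=0$.

**Step 3: No true neighbor is missed.** Now $u_S=\Sigma^*_{SS}(\widehat\theta_S-\theta^*_S)$, so (8) yields

$$\|\widehat\theta_S-\theta^*_S\|_\infty\le\kappa_2(1+\tfrac\gamma2)\lambda_0=\frac{1+\gamma/2}{4+\gamma}\,\theta_{\min}<\theta_{\min}.$$

Every coordinate in $S$ therefore has the correct nonzero sign. ∎

**Remark 3.** If $S=\emptyset$, take $\lambda_0=0$ in (4). Step 1 gives $P(\widehat\theta)\le2P(0)=0$, so $\widehat\theta=0$. Also, the event of Proposition 1 does not depend on $a$. The conclusion thus holds simultaneously for all nodes that meet the hypotheses, and combining their neighborhoods by the AND or OR rule costs no further probability.

### 3.3. A Special Example: Rarely Observed Pairs

Let $m=m(p)$ be positive integers with $m=o(\log p)$; for instance, $m=1$. Let $\Sigma^*$ equal the identity except that $\Sigma^*_{12}=\Sigma^*_{21}=1/2$, and take $a=1$. Then

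$$S=\{2\},\quad\sigma=\gamma=\kappa_2=1,\quad\kappa_3=0,\quad\kappa_1=\theta_{\min}=\tfrac12,\quad\lambda_0=\tfrac1{10}.$$

Choose disjoint sets $O_{ij}$, $i<j$, of sizes

$$n_{12}=\Big\lfloor\frac{(\log p)^2}{16m}\Big\rfloor,\qquad n_{1j}=m\ \ (j\ge3),\qquad n_{ij}=p^3\ \ (2\le i<j).$$

For large $p$, the original estimator has $L=(\log p)^2/m$, and $n_{12}=\lfloor L/16\rfloor$. Since $n_{12}/\log p\to\infty$, condition (6) eventually holds for any fixed $C_2$.

**Proposition 2** (Failure without screening)**.** *In this example, with probability tending to one, the original estimator fails to recover $S$ for every choice of minimizers in (2) and (3), and for all weights with $\lambda_2\ge1/10$.*

*Proof.* We first find one large entry. Let $q=p^{-1/4-o(1)}$ be the probability that a standard Gaussian exceeds $\sqrt{(\log p)/2}$. For $j\ge3$, the first product in $m\widehat\Sigma_{1j}$ exceeds $(\log p)/2$ with probability at least $q^2$. The sum of the other products is symmetric and independent of it. Hence $\widehat\Sigma_{1j}\ge(\log p)/(2m)$ with probability at least $q^2/2$, independently over $j\geq3$. Since $pq^2\to\infty$ and $n_{12}\to\infty$, with probability tending to one we have

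$$\max_{j\ge3}\widehat\Sigma_{1j}\ge\frac{\log p}{2m},\qquad|\widehat\Sigma_{12}|\le1,\tag{9}$$

together with the bounds of Proposition 1. Work on this event, with $p$ large.

Write any solution of (2) as

$$\widetilde\Sigma=\begin{pmatrix}s&v^\top\\ v&B\end{pmatrix},\qquad v=(v_2,\ldots,v_p)^\top,$$

and let $\widehat B$ be the lower right block of $\widehat\Sigma$. Proposition 1 gives $s=1+o(1)$, since $n_{11}\ge p-2$. It also shows that $B$ and $\widehat B$ are within $24p\sqrt{L/p^3}=o(1)$ of the identity in spectral norm. Positive semi-definiteness gives $vv^\top\preceq sB$, so $\|v\|_2^2\le1+o(1)$. By (9), the optimal distance $t=\|\widetilde\Sigma-\widehat\Sigma\|_n$ satisfies

$$t\ge\sqrt m\Big(\frac{\log p}{2m}-2\Big)\ge\frac{\sqrt L}{4}\ge\sqrt{n_{12}}\,|\widehat\Sigma_{12}|.\tag{10}$$

Suppose that $|v_2|\ge1/10$. Let $v'$ be $v$ with $v_2$ replaced by zero, and put

$$\Sigma'=\begin{pmatrix}s&v'^\top\\ v'&\widehat B\end{pmatrix}.$$

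By (10), $\|\Sigma'-\widehat\Sigma\|_n\le t$. Moreover $\|v'\|_2^2\le0.99+o(1)$, so $s-v'^\top\widehat B^{-1}v'>0$ and $\Sigma'\succ0$. For small $\delta>0$, the matrix $(1-\delta)\Sigma'+\delta\widehat\Sigma$ is then feasible and lies within distance $(1-\delta)t<t$ of $\widehat\Sigma$. This contradicts optimality.

Hence $|\widetilde\Sigma_{12}|<1/10\le\lambda_2$. But if $\widehat\theta$ had support $\{2\}$, optimality in that coordinate would give $|\widetilde\Sigma_{12}|=\widetilde\Sigma_{22}|\widehat\theta_2|+\lambda_2\ge\lambda_2$. ∎

**Remark 4.** The weights of [2] satisfy $\lambda_2\ge\lambda_0=1/10$. So no choice of absolute constants, and no rule for choosing among minimizers, makes [2, Theorem 1] true for all $n_{ij}\ge1$. The fault lies in the entry-wise bound [2, Proposition 1], from which Section 3.2 would otherwise deduce the printed theorem. Since failure occurs at $n_{12}=\lfloor L/16\rfloor$, the factor $(\log p)^2/n_{\min}$ in (5) cannot be reduced in order for the original estimator when $n_{\min}=o(\log p)$.

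## 4. CONCLUSION

Neighborhood recovery with differing pairwise sample sizes follows from an entry-wise error bound, an $\ell_1$ bound on the lasso solution, and one Schur complement of the true covariance. This proves the guarantee of Zheng and Allen under a weaker sample size condition when every pair has at least of order $\log p$ observations. Below that level their guarantee can fail. Setting the poorly sampled entries to zero before projecting restores it for all positive sample sizes.
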